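# A Dichotomy for Tame Componentwise Queries on Probabilistic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli and Ceylan proved that probabilistic query evaluation is #P-hard for every unbounded homomorphism-closed query over an arity-two signature. Unboundedness alone is not the cause: with one disequality, some unbounded queries can be evaluated by a determinant. We ask whether a dichotomy survives without homomorphism closure. We consider *componentwise* queries, which hold on an instance exactly when they hold on one of its connected components. Over any arity-two signature, we show that every *tame* componentwise query is either in polynomial time or #P-hard. Tame queries include all monotone queries and all queries of monadic second-order logic or fixpoint logic, so recursion, disequality and negation are allowed. The dichotomy extends to Boolean combinations of tame componentwise queries. It fails for general monotone queries, unless #P ⊆ FP.

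## 1. Introduction

A *tuple-independent database* (TID) represents uncertain data by keeping each fact independently with a given probability. For a fixed Boolean query $Q$, the *probabilistic query evaluation* problem $\mathrm{PQE}(Q)$ asks for the probability that $Q$ holds on an input TID.

Dalvi and Suciu [DS12] showed that this problem is either in FP or #P-hard for each union of conjunctive queries (UCQ). Amarilli and Ceylan [AC22] extended the classification to all homomorphism-closed queries on *probabilistic graphs*, i.e., TIDs of arity at most two. Their extension has no new tractable case: every *unbounded* query, meaning one with infinitely many minimal models, is #P-hard.

This suggests that recursion is always intractable on probabilistic data. However, a single disequality changes the picture.

**Example 1.1.** Call a fact $S(x,y)$ *certified* if $T(x,m)$ and $T'(y,m)$ hold for some $m$. Let $Q$ state that some element has two distinct $S$-successors, or that some directed $S$-cycle consists of certified facts. This is an unbounded query of Datalog with disequalities.

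Let $p_{xy}<1$ be the probability of $S(x,y)$, let $w_{xy}=p_{xy}/(1-p_{xy})$, and let $q_{xy}=1-\prod_m(1-p_{T(x,m)}p_{T'(y,m)})$. Then
$$1-\Pr(Q)=\prod_{x,y}(1-p_{xy})\cdot\det\Big(\mathrm{diag}\big(1+\textstyle\sum_y w_{xy}\big)-(w_{xy}q_{xy})_{x,y}\Big).$$
Indeed, when $S$ is a partial function its cycles are disjoint, so their facts are certified independently. Inclusion–exclusion over sets of certified cycles gives the cycle expansion of the determinant. With all $q_{xy}=1$, this is the matrix-tree theorem [Cha82]. The argument also applies to the non-monotone query where "some $m$" is replaced by "no $m$".

We therefore ask: *is there still a dichotomy for unbounded queries when homomorphism closure is dropped?* A positive answer must account for every cancellation of this kind.

Our main result is such a dichotomy for *componentwise* queries over arity-two signatures, and for their Boolean combinations. It assumes *tameness*, a condition that holds for all monotone queries, all queries of monadic second-order logic (MSO), and all fixpoint queries, including stratified Datalog. We also show that some condition on components is necessary: unless #P ⊆ FP, there is a monotone query of intermediate complexity.

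The proof expands the probability as a linear combination of homomorphism counts from finite patterns, and has two parts. First, a single *separable* pattern in this expansion yields a reduction from counting perfect matchings. Second, if there is no such pattern, then we evaluate the query by inverting a matrix whose entries can be computed locally. The second part takes most of the work.

We review related work in Section 2, give preliminaries in Section 3, and state our results in Section 4. Section 5 proves hardness, and Sections 6–8 prove tractability. Section 9 covers generalizations and limits, and Section 10 concludes.

## 2. Related Work

The closest work is [AC22]. Its hardness result was later shown to hold even when all probabilities are $1/2$ [Ama23], still for homomorphism-closed queries. Outside that class, published classifications cover non-recursive fragments with disequalities [OH08] or negation [FO16]. MSO queries are tractable on instances of bounded treewidth [ABS15], whereas we do not restrict the instances. Distribution over components was studied for Datalog in [AKNZ17].

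The polynomials that we evaluate are generating functions of graph properties in the sense of [Bür00]. Dichotomies are known for particular families of them [dRA12, Eng14].

We borrow several techniques. Homomorphism expansions were used to classify counting problems in [CDM17], and to prove #P-hardness from families of large-treewidth patterns in [Cur24]. Our splittings are the *fractures* of [RSW21], which also uses fixed points modulo a prime as we do in Section 9. Connection matrices come from [FLS07]. Lemma 6.1 starts from the Leonov–Shiryaev cumulant formula [LS59], and equation (4) is a form of the three-term Plücker relation. Section 8 follows the idea, familiar from Gaussian graphical models, that a Markov property makes an inverse covariance matrix local.

## 3. Preliminaries

**Instances.** A signature is a finite set of unary and binary relations, and an instance is a finite set of facts. Graph terminology refers to the Gaifman graph, and paths are simple. A path *meets* a fact if they share a vertex. An instance is *$\ell$-shallow* if it has no path with $\ell$ vertices.

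**Query languages.** Queries are Boolean and invariant under isomorphism. A query is *componentwise* if it is false on the empty instance and $Q(I\sqcup J)=Q(I)\vee Q(J)$ for disjoint unions. For example, a monotone query whose minimal models are nonempty and connected is componentwise.

A query is *tame* if, for every $\ell$, it agrees with some MSO sentence on $\ell$-shallow instances. Tame queries include MSO queries and are closed under Boolean operations.

**Lemma 3.1.** *Monotone queries and fixpoint queries are tame. A monotone query has finitely many $\ell$-shallow minimal models, up to isomorphism.*

*Proof.* A depth-first forest of an $\ell$-shallow instance has height less than $\ell$, and each fact joins a vertex to itself or to an ancestor. Label each vertex by its depth and by these facts. Higman's lemma, applied once per level, shows that these labeled forests are well-quasi-ordered by embedding, as in [Din92]. This proves both claims about monotone queries.

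A fixpoint query is invariant under $k$-pebble equivalence for some $k$. Working upward, keep at most $k$ copies from each class of isomorphic sibling subtrees, and likewise for whole trees. This preserves $k$-pebble equivalence and leaves one of finitely many forests. An MSO sentence can guess the depths, which determine the forest, and test which one is left. ∎

We use two known facts about a fixed MSO sentence.

- **(M1)** Its probability is computable in polynomial time on TIDs of bounded treewidth [ABS15], hence on $\ell$-shallow TIDs for fixed $\ell$.
- **(M2)** Instances with $k$ distinguished vertices fall into finitely many classes, such that the truth of the sentence on two instances glued along these vertices depends only on their classes [Mak04].

**Removing unary facts.** Replace unary facts $R(x)$ by facts $R'(x,y)$ of a new relation, and let the query read any such fact as $R(x)$. Treat loops in the same way. This preserves tameness, monotonicity, homomorphism closure, unboundedness and being componentwise. It also preserves the complexity of PQE: use a fresh $y$ in one direction, and merge independent facts in the other. From now on, every fact has two distinct ends.

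**Weights.** For a componentwise query $Q$, let $\chi(J)$ be $1$ if $J$ violates $Q$, and $0$ otherwise. Thus $\chi$ is multiplicative over disjoint unions. Given weights $w$ on the facts over a vertex set $V$, with weight $0$ for absent facts, let
$$Z(w)=\sum_J\chi(J)\,w^J,\qquad w^J=\prod_{f\in J}w_f .$$
For $w_f=p_f/(1-p_f)$ we have $1-\Pr(Q)=Z(w)\prod_f(1-p_f)$.

By interpolation, computing $Z$ and solving $\mathrm{PQE}(Q)$ are equivalent. This remains true when the weights are linear forms in a fixed number of indeterminates. All reductions are polynomial-time Turing reductions. Counting the perfect matchings of a bipartite graph is #P-hard [Val79].

**Patterns.** A *pattern* is a finite multiset of facts, whose members we treat as distinct objects. We set $\chi(F)=0$ if $F$ has a repeated fact.

A *splitting* $\rho$ of $F$ partitions, for each vertex $v$, the facts at $v$ into some number $b_v$ of blocks. The pattern $F_\rho$ has one vertex for each block. Splittings form a product of partition lattices, whose top element splits nothing. Let $\mu(\rho)=\prod_v(-1)^{b_v-1}(b_v-1)!$. We define $a$ by the first of the following identities, and the second follows by Möbius inversion:
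$$a(F)=\sum_\rho\mu(\rho)\chi(F_\rho),\qquad \chi(F)=\sum_\rho a(F_\rho).\tag{1}$$
The function $a$ is integer-valued and multiplicative. The *support* of $Q$ is the set of nonempty connected patterns $F$ with $a(F)\neq0$.

A pattern is *smaller* than another if it has fewer facts, or equally many facts and more vertices. This order is well-founded, and proper splittings make a pattern smaller.

## 4. Result Statement

**Definition 4.1.** A connected pattern $F$ is *separable* if it has a connected vertex set $U$ such that two different components of $F-U$ contain facts. A componentwise query is *safe* if its support contains no separable pattern.

**Theorem 4.2 (Dichotomy).** *Let $Q$ be a tame componentwise query over an arity-two signature. If $Q$ is safe, then $\mathrm{PQE}(Q)$ is in FP. Otherwise, it is #P-hard.*

**Example 4.3.** Consider the regular path query $R(SS)^*T$ under simple-path semantics, which is not closed under homomorphisms. Let $F$ be the path labeled $RSST$. It is a model and its proper splittings are not, so $a(F)=-1$. Its middle vertex shows that it is separable. Hence the query is #P-hard.

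Two further results delimit the dichotomy.

**Theorem 4.4.** *If $Q$ is a Boolean combination of tame componentwise queries over an arity-two signature, then $\mathrm{PQE}(Q)$ is in FP or #P-hard.*

**Theorem 4.5.** *Unless #P ⊆ FP, there is a monotone query $Q$ over one binary relation, decidable in polynomial time, such that $\mathrm{PQE}(Q)$ is neither in FP nor #P-hard.*

**Effectiveness and uniformity.** All bounds are in data complexity. Our algorithms and reductions use finitely many gadgets that depend on $Q$. We do not claim that these gadgets can be computed from $Q$, or that safety is decidable.

**Proof outline.** Section 5 proves hardness, without using tameness. Section 6 shows that the large patterns in the support of a safe query resemble cycles. Section 7 deduces that the connection matrices of a safe tame query have finite rank. Section 8 turns these two properties into an algorithm.

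## 5. Hardness with Separable Patterns

In this section, we show that one separable pattern suffices for hardness. We first introduce the expansion that we use throughout.

Let $X$ be a set of *roots*. A *probe* on $X$ is a pattern in which every fact has an end outside $X$. Its vertices outside $X$ are *inner*, and it is *linked* if they form a nonempty connected set. We multiply probes by gluing them along $X$, and extend products and $\chi$ linearly.

Let $\kappa(J)=\sum_\rho\mu(\rho)J_\rho$, where $\rho$ splits only inner vertices. By (1), for any pattern $K$ glued to $J$ along $X$, the value $\chi(\kappa(J)K)$ is the sum of $a$ over the splittings of $JK$ that leave the inner vertices of $J$ intact.

For a weighted probe $H$ without repeated facts, let $\hom(J,H)$ be the sum, over maps that fix $X$ and send inner vertices to inner vertices, of the product of the weights of the image facts. Let $\mathrm{aut}(J)$ count the automorphisms of $J$ fixing $X$, acting on facts.

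**Lemma 5.1.** *As formal series, with $J$ ranging over isomorphism types,*
$$[H]:=\sum_{m\ge 0}\frac1{m!}\sum_{f_1,\dots,f_m\in H}w_{f_1}\cdots w_{f_m}\{f_1,\dots,f_m\}=\exp\sum_{J\text{ linked}}\frac{\hom(J,H)}{\mathrm{aut}(J)}\kappa(J).$$

*Proof.* Replace each multiset $J'=\{f_1,\dots,f_m\}$ by $\sum_\rho\kappa(J'_\rho)$. A probe $J$ with numbered facts then occurs once for each of its maps to $H$. It has $m!/\mathrm{aut}(J)$ numberings, so $[H]=\sum_J\kappa(J)\hom(J,H)/\mathrm{aut}(J)$. Both $\kappa$ and $\hom$ are multiplicative over linked factors, which gives the exponential. ∎

Taking $X=\emptyset$ and applying $\chi$ gives
$$\log Z(w)=\sum_{F\text{ in the support}}\frac{a(F)}{\mathrm{aut}(F)}\hom(F,w).\tag{2}$$

**Observation 5.2.** *Give independent weights to the distinct facts of a pattern $W$. The monomial $w^W$ occurs in $\hom(W,w)$. If it occurs in $\hom(F,w)$, then $F$ is isomorphic to $W$ or smaller than $W$. The same holds with distinguished vertices. In particular, homomorphism counts are linearly independent.*

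Indeed, a map contributing this monomial is bijective on facts, and hence surjective on vertices.

**Theorem 5.3.** *If a componentwise query $Q$ is not safe, then $\mathrm{PQE}(Q)$ is #P-hard.*

*Proof.* Let $F$ be a smallest separable pattern in the support, witnessed by $U$. Add the isolated vertices of $F-U$ to $U$. Let $L_1$ be one remaining component, and $L_2$ the union of the others. The facts touching $U$ form a linked probe $J$ on the vertices of $L_1\cup L_2$. Let $d=|J|$.

*The value of one edge.* Let $\lambda_i$ be a linear combination of subpatterns of $L_i$ with $\chi(\lambda_i)=0$, and let $t_i$ be its coefficient of $L_i$. We claim that
$$\chi(\lambda_1\,\kappa(J)\,\lambda_2)=t_1t_2\,a(F).\tag{3}$$
Expand the left side as a sum of values of $a$, and consider the component containing $U$ in each term. The terms where it has no fact of $L_1$ sum to a multiple of $\chi(\lambda_1)=0$. Among the other terms, those where it has no fact of $L_2$ cancel in the same way. In the remaining terms this component is separable, and it is smaller than $F$ unless it is $F$ itself. This proves (3).

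*Vertex gadgets.* Taking $\lambda_i=L_i-\chi(L_i)\emptyset$ in (3) shows that neither $L_i$ has a repeated fact. We now fix $\lambda_i$ as follows.

- If $\chi(L_i)=0$, let $\lambda_i=L_i$.
- Otherwise, the multilinear polynomial $Z$ of $L_i$ has nonzero constant and top coefficients. It therefore has a rational zero $u$ with no zero coordinate: choose all coordinates but one generically, and solve for the last. Let $\lambda_i=\sum_{L\subseteq L_i}u^LL$.

The value $\gamma$ of (3) for these choices is nonzero.

*Edge gadgets.* By linear independence, there are probes $H_1,\dots,H_q$ with positive rational weights, and rationals $c_j$, such that, among linked probes $J'$ with at most $d$ facts, the sum $\sum_jc_j\hom(J',H_j)/\mathrm{aut}(J')$ is $1$ for $J$ and $0$ for all others. Multiply the weights of the $H_j$ by $\varepsilon$. Lemma 5.1 gives
$$\prod_j[H_j]^{c_j}=1+\varepsilon^d\kappa(J)+O(\varepsilon^{d+1}).$$

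*The coding.* Take a bipartite graph with $n$ vertices on each side. Create a copy of $L_1$ for each left vertex and of $L_2$ for each right vertex. All copies of one fact receive the same indeterminate weight. For each edge, attach $m_j$ copies of each $H_j$ to the copies at its ends.

The coefficient of $\varepsilon^{dn}$ in $Z$ is a polynomial of degree $O(n)$ in the indeterminate weights and the $m_j$. There are constantly many variables, so we can interpolate it with an oracle for $\mathrm{PQE}(Q)$. Substitute $c_j$ for $m_j$. Then turn each copy of $L_i$ into $\lambda_i$, either by substituting $u$ or by extracting the coefficient of degree $n$ in each of its variables.

Expand the product of the edge gadgets. If all edges at some vertex contribute the term $1$, that vertex gives a factor $\chi(\lambda_i)=0$. Hence the other edges must cover all $2n$ vertices, and each has order at least $d$ in $\varepsilon$. In order $dn$, they form a perfect matching and each contributes $\gamma$. We have computed $\gamma^n$ times the number of perfect matchings. ∎

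## 6. The Shape of Safe Patterns

In Sections 6–8, the query is safe. We derive the shape of its support from the fact that $\chi$ vanishes on repeated facts.

A *junction* of type $S$ is a marked fact $S(x,y)$ with a *decoration*. A decoration is a multiset of *items*, each of which is either another fact between $x$ and $y$, or a vertex together with its facts, all going to $\{x,y\}$. A *strand* is a connected pattern with at least one fact, together with facts that attach it to ends of marked facts.

We use one variable for each isomorphism type of item, with degree equal to its number of facts. For a decoration $\delta$, we write $X^\delta$ for its monomial and $\delta!$ for the product of the factorials of its multiplicities. Distributing items between two junctions corresponds to multiplying series in the terms $X^\delta/\delta!$.

Let $\Gamma$ consist of two marked copies $f_1,f_2$ of $S(x,y)$, a decoration, and two strands attached to $\{x,y\}$. A splitting of $\Gamma$ is *clean* if it only splits $x$ and $y$, each into two vertices, makes $f_1$ and $f_2$ disjoint, and attaches each item to only one of them.

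**Lemma 6.1 (Exchange).** *The sum of $a(\Gamma_\rho)$ over clean splittings is zero. Each nonzero term is either* crossed*, with both strands attached to both marked facts, or* uncrossed*, with each strand attached only to its own marked fact.*

*Proof.* Let $\tau$ be the splitting whose only non-singleton blocks are $\{f_1,f_2\}$ at $x$ and at $y$. For $\pi\geq\tau$, the pattern $\Gamma_\pi$ has a repeated fact. Hence
$$0=\sum_{\pi\geq\tau}\mu(\pi)\chi(\Gamma_\pi)=\sum_\rho a(\Gamma_\rho)\sum_{\pi\geq\rho\vee\tau}\mu(\pi)=\sum_{\rho\vee\tau=\top}a(\Gamma_\rho).$$
In the last sum, only $x$ and $y$ can be split, and each of their blocks contains a marked fact. If such a splitting is not clean, then these blocks and the decoration vertices form a connected set separating the strands, so the term vanishes.

In a clean splitting, suppose that one strand is attached only to $f_i$ and the other is also attached to $f_i$. Then the ends of $f_i$ separate them, and again the term vanishes. ∎

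A pattern with two vertex sets $N_1,N_2$ is *thin* if it has an $N_1$–$N_2$ path and every such path meets every fact. A *ring* consists of two disjoint junctions and two strands, each attached to both junctions.

**Lemma 6.2.** *Let $F$ be in the support, let $f\in F$ be an $S$-fact, and let $D$ be a component of $F-\mathrm{dom}(f)$ containing a fact. Then:*

1. *$D$ is the only such component.*
2. *The support contains a ring with two junctions of type $S$.*
3. *$D$ is thin for some sets $N_1,N_2$ whose union is the set of neighbors of $\mathrm{dom}(f)$ in $D$.*

*Proof.* The first claim holds because $\mathrm{dom}(f)$ is connected. So $F$ is a junction with one strand $D$, and the series $g=\sum_\delta a(f,\delta,D)X^\delta/\delta!$ is nonzero.

Apply Lemma 6.1 to two copies $D,D'$ of this strand, and sum over all decorations. The uncrossed terms give $2g^2\neq0$. Some crossed term is therefore nonzero, and it is a ring.

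Let $N_i$ be the set of vertices of $D$ attached to $f_i$ in this ring. If an $N_1$–$N_2$ path missed a fact of $D$, then this path and the ends of $f_1,f_2$ would form a connected set separating that fact from $D'$. ∎

**Lemma 6.3.** *Let $P$ be a path in a pattern $F$ of the support. Some vertices of $P$, called* joints*, can be chosen so that:*

1. *Any eight consecutive vertices of $P$ include a joint.*
2. *Let $c,c'$ be joints with another joint between them, and let $A$ be the component of $F-\{c,c'\}$ containing the part of $P$ between them. Then $A$ contains no other vertex of $P$, and every fact touching $A$ meets the subpath from $c$ to $c'$.*

*Proof.* We may assume that $P=v_1v_2\cdots$ has at least eight vertices. Apply Lemma 6.2 to a fact on $v_1v_2$, with $v_3\in N_1$ by symmetry. Add to $D$ two auxiliary vertices $s_1,s_2$, adjacent to $N_1$ and $N_2$ respectively. Let $z_0=s_1,z_1,\dots,z_k=s_2$ be, in order, the vertices that lie on all $s_1$–$s_2$ paths. Let $B_i$ be the block between $z_i$ and $z_{i+1}$.

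By thinness, any vertex outside these blocks has a single neighbor, which is some $z_i$. Each $B_i$ is an edge or has two internally disjoint $z_i$–$z_{i+1}$ paths. Each of these paths has at most one interior vertex, as otherwise the other would miss a fact. Thus one vertex meets all facts of $B_i-\{z_i,z_{i+1}\}$, and paths there have at most three vertices.

The path $s_1v_3v_4\cdots$ visits $z_1,\dots,z_m$ in order, for some $m$. Take $z_1,\dots,z_{m-1}$ as the joints. The first claim follows from the bound of three vertices. For the second, $A$ consists of the blocks between $c$ and $c'$, without $c$ and $c'$, together with the pendant vertices at the intermediate $z_i$. The path $P$ traverses $A$ once, and its subpath from $c$ to $c'$ extends to an $s_1$–$s_2$ path. We conclude by thinness. ∎

## 7. Safe Queries Have Finite Rank

In this section, we show that long parts of a pattern can be replaced by linear combinations of short ones.

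Fix two relations $S,S'$. A *segment* is a strand attached both to a marked $S$-fact and to a disjoint marked $S'$-fact. For segments $A,B$, let
$$h(A,B)=\sum_{\delta,\delta'}a(A,B,\delta,\delta')\frac{X^\delta Y^{\delta'}}{\delta!\,\delta'!},$$
where the argument of $a$ is the ring with these segments and decorations.

**Lemma 7.1.** *The matrix $h$ has rank at most $4$ over the fraction field of $\mathbb Q[[X,Y]]$.*

*Proof.* Take ten segments and two perfect matchings $\pi,\pi'$ of them. Attach each pair of $\pi$ to its own $S$-junction, and each pair of $\pi'$ to its own $S'$-junction. Let $[\pi|\pi']$ be the generating series of $a$ over all decorations, using $X$ at all $S$-junctions and $Y$ at all $S'$-junctions.

Take two pairs of $\pi$, involving segments $i,j,k,l$. Removing their $S$-junctions leaves two strands, each containing an $S'$-junction, and possibly some unaffected components. Apply Lemma 6.1 to these strands.

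In a nonzero crossed term, none of the four segments is attached to both marked facts. Otherwise, it would form with their ends a connected set separating an $S'$-fact of its strand from the other strand. So the clean splittings that contribute realize each pairing of the four segments twice. Writing only the pairs that change, we get
$$\langle ij\rangle\langle kl\rangle+\langle ik\rangle\langle jl\rangle+\langle il\rangle\langle jk\rangle=0.\tag{4}$$
The same holds for $\pi'$. Hence $[\cdot|\cdot]$ is a bilinear form on the span of the matchings modulo (4).

In this quotient, let $M$ be spanned by the matchings $\pi_\sigma=\{\{i,5+\sigma(i)\}:i\le5\}$, for $\sigma\in\mathfrak S_5$. The sum of the six matchings between two triples $\{i,j,k\}$ and $\{l,m,n\}$ is zero. Indeed, two uses of (4) show that it equals
$$-\langle ij\rangle\big(\langle lm\rangle\langle kn\rangle+\langle ln\rangle\langle km\rangle+\langle mn\rangle\langle kl\rangle\big)=0.$$
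So $M$ has no nonzero $\mathfrak S_3$-invariant vector, and its irreducible constituents have Young diagrams with at most two columns.

The sign representation occurs in a tensor product of two irreducibles only if their diagrams are transposes of each other. Here both would fit in a $2\times2$ square, which is impossible with five cells. Therefore $\sum_\sigma\mathrm{sgn}(\sigma)[\pi_\sigma|\pi_\sigma]=0$. By multiplicativity of $a$, this sum is an arbitrary $5\times5$ minor of $h$. ∎

**Corollary 7.2 (Pumping).** *For every sufficiently large segment $A$ and all $\delta,\delta'$, the function $B\mapsto a(A,B,\delta,\delta')$ is a finite linear combination of functions $B\mapsto a(\tilde A,B,\tilde\delta,\tilde\delta')$, where each $(\tilde A,\tilde\delta,\tilde\delta')$ has fewer facts than $(A,\delta,\delta')$.*

*Proof.* Fix a nonzero minor $\Delta$ of $h$ of maximum size, with rows $A_i$, and let $d_0$ be its lowest degree. By Cramer's rule, $\Delta\,h(A,B)=\sum_i\Delta_i\,h(A_i,B)$ for series $\Delta_i$ that do not depend on $B$.

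Multiplication by $\Delta$ is injective from series truncated at degree $d$ to series truncated at degree $d+d_0$. So a coefficient of degree $d$ of $h(A,B)$ is a fixed linear combination of coefficients of degree at most $d+d_0$ of the $h(A_i,B)$. It suffices that $|A|>d_0+\max_i|A_i|$. ∎

The *$k$-th connection matrix* is indexed by patterns with $k$ roots, which may be isolated. Its entries are the values $\chi(KK')$ on gluings.

**Theorem 7.3.** *If $Q$ is safe and tame, then each connection matrix has finite rank.*

*Proof.* Call $K$ *reducible* if its row is a combination of rows of smaller patterns. We claim that, for a sufficiently large constant $\ell$, every $K$ with an $\ell$-vertex path $P$ avoiding the roots is reducible.

This suffices. By well-foundedness, we can then restrict the rows and columns to patterns without such a path. Their gluings are shallow, so tameness and (M2) leave finitely many distinct rows. To account for repeated facts, we also record which facts between roots are present.

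Define $\kappa(K)$ by splitting the non-root vertices, as for probes. It differs from $K$ by smaller patterns, so it is enough to reduce $\kappa(K)$. The value $\chi(\kappa(K)K')$ is the sum of $a$ over the *completions* of $K$ by $K'$, meaning the splittings of $KK'$ that leave the non-root vertices of $K$ intact. Call a vertex of $P$ *deep* if $P$ has at least twenty vertices on each side of it.

*Case 1: a fact $g$ joins a deep vertex to a root.* Take a completion with $a\neq0$, and let $u$ be the piece of that root containing $g$. Apply Lemma 6.3 to joints on either side of the deep vertex. Every fact at $u$ meets $P$, and thus belongs to $K$.

Group the completions by the set $\Sigma$ of facts at $u$. The row of $\kappa(K)$ is then the sum of the rows of the $\kappa(K_\Sigma)$, where $K_\Sigma$ moves the facts of $\Sigma$ from the root to a new non-root vertex. Each $K_\Sigma$ is smaller than $K$.

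*Case 2: there is no such fact.* If all completions have $a=0$, then the row of $\kappa(K)$ is zero. Otherwise, fix one with $a\ne0$. Choose a joint $c$ among positions 22 to 29 of $P$, and a joint $c'$ at the same range of positions from the other end. Let $A$ be the component between them. All facts touching $A$ meet deep vertices, so $A$ consists of non-root vertices of $K$ with no facts to roots.

Mark a fact of $P$ entering $c$ and one leaving $c'$. No fact joins these two marked facts, by Lemma 6.3 applied to an earlier joint and an intermediate joint. Their ends are deep, so their decorations $\delta,\delta'$ are determined by $K$. They form two junctions, with $A$ as a segment.

Now consider any completion. Apart from $A$ and the decorations, look at the components that are attached to the marked facts once their ends are removed. One of them, $B$, contains the first fact of $P$. There are three possibilities.

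- Some such component is attached to only one junction. It is not an item, so it contains a fact. That junction separates it from the other marked fact.
- All are attached to both junctions, and there is one other than $B$. Together with the ends of the marked facts, it separates $A$ from $B$.
- The only one is $B$, and it is a segment.

In the first two cases $a$ vanishes, and it still vanishes if we change the segment $A$ or the decorations. In the third case, Corollary 7.2 applies, as $A$ is large. So replacing $(A,\delta,\delta')$ by the combination from that corollary preserves the value of every completion. Hence $K$ is reducible. ∎

## 8. Tractability of Safe Queries

We now evaluate $Z$ for a safe tame query. We add facts one at a time, and compute the ratio of consecutive values of $Z$.

Call a relation $S$ *cyclic* if some pattern of the support has an $S$-fact disjoint from another fact. Other relations will be easy to handle. For a cyclic relation, we recover the ratio from the effect of attaching a probe, which we first show how to compute.

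### Attaching a probe

Fix a cyclic relation and a ring given by Lemma 6.2, with strands $D,D'$. Delete its second junction, and call the result $\Omega$. The facts that attached $D$ and $D'$ to that junction now have a loose end. We call them the *left* and *right exits*.

Let $V$ be a vertex set with indeterminate weights $w$. A *left leg* consists of:

- a set of new vertices;
- an end for each left exit, either new or in $V$;
- further facts, each joining a new vertex to a new vertex or to $V$.

Every new vertex must be connected to $D$ through new vertices. The ends of facts that lie in $V$ are the *terminals* of the leg, and its *shape* is obtained by forgetting where they are placed. A leg is *at $z$* if all its terminals are placed at $z$. Right legs are defined symmetrically.

A left leg $A$ and a right leg $B$ give a linked probe $A\Omega B$ on $V$. We define
$$G[A,B]=\frac1{Z(w)}\sum_Jw^J\,\chi\big(\kappa(A\Omega B)\,J\big).$$
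Expand the numerator as in Lemma 5.1. The components not containing $\Omega$ sum to $Z(w)$, so
$$G[A,B]=\sum_W\frac{a(A\Omega B\cup W)}{\mathrm{aut}(W)}\hom(W,w).\tag{5}$$
Here $W$ ranges over patterns with an assignment of the terminals to their vertices, such that $A\Omega B\cup W$ is connected. A vertex of $W$ may be isolated only if it carries a terminal. Homomorphisms must respect the placement of the terminals.

A *thin series* is a series $\sum_Wc_W\hom(W,w)$ in which each $W$ is thin between its left and right terminals, and the coefficients do not depend on $V$, $w$ or the placement.

**Lemma 8.1.** *The matrix $G$ has the following properties.*

1. *For fixed shapes, $G[A,B]$ is a thin series.*
2. *The submatrix of legs at a vertex $z$ has rank bounded by a constant.*
3. *Let $V=V_1\cup V_2$ with $V_1\cap V_2=\{z\}$, and suppose that no fact joins $V_1-z$ to $V_2-z$. There are series $\alpha,\beta$ such that, for $A$ placed in $V_1$ and $B$ placed in $V_2$,*
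$$G[A,B]=\sum_{A',B'\text{ at }z}\alpha(A,A')\,G[A',B']\,\beta(B',B).$$
*Both $\alpha$ and $\beta$ act as the identity on legs at $z$.*

*Proof.* (1) Consider a nonzero term of (5). The ends of the marked fact of $\Omega$ do not separate $D$ from $D'$, so $W$ has a left–right path. Any such path forms a connected set with $D$, $D'$ and the new vertices of the legs. If it missed a fact of $W$, this set would separate that fact from the marked fact.

(2) Expand $\kappa$ over the constantly many splittings of the vertices of $\Omega$. In each term, the part depending on $A$ meets the rest only in $z$ and in pieces of these vertices. So the term factors through a fixed connection matrix, and Theorem 7.3 applies.

(3) In a term of (5), with a given homomorphism, delete the vertices mapped to $z$ and take the component of $\Omega$. Its vertices mapped to $V_1-z$, with their facts, extend $A$ to a leg $A'$ at $z$. Those mapped to $V_2-z$ extend $B$ to a leg $B'$ at $z$. No fact joins the two extensions, so they are chosen independently. What remains is an arbitrary term of $G[A',B']$. Let $\alpha$ and $\beta$ sum the weights of the extensions, with their symmetry factors. ∎

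Let $r$ be the maximum rank in Lemma 8.1(2). Fix an instance $E$ with indeterminate weights $e$ and a vertex at which this rank is attained. Fix also $r$ left and $r$ right leg shapes that give a nonsingular submatrix $C$ there.

We now attach a copy of $E$ at every vertex of $V$, using the same indeterminates $e$ in all copies, and let $G$ refer to the enlarged instance. Let $\mathbb K$ be the fraction field of $\mathbb Q[[e]]$.

For legs placed in $V$, the entries of $G$ are still thin series in $w$, now over $\mathbb K$. To see this, contract in each $W$ the facts mapped into copies of $E$, and move their weights into the coefficient. Contraction preserves thinness, because left–right paths lift. For the same reason, we may merge the terminals of a leg that is at a single vertex.

Let $O_z$ index the chosen legs at $z$, and let $O=\bigcup_{z\in V}O_z$. At $w=0$, the matrix $G_{OO}$ is block diagonal with blocks $C$, so it is invertible over $\mathbb K[[w]]$. For legs $A,B$ of fixed shapes, consider
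$$G_{OO}^{-1},\qquad G_{AO}G_{OO}^{-1},\qquad G_{OO}^{-1}G_{OB},\qquad G[A,B]-G_{AO}G_{OO}^{-1}G_{OB}.\tag{6}$$
If $r=0$, only the last expression is present.

**Lemma 8.2 (Locality).** *In every monomial of an entry of (6), viewed as a series in $w$, the facts have a vertex cover of size at most three.*

*Proof.* We first show that each entry is a thin series. Expand the inverse as a geometric series around $w=0$. Matrix multiplication glues thin patterns in series at one vertex, which preserves thinness.

Next, suppose that a vertex $z$ separates the left and right terminals of an entry and carries none of them. We show that the entry vanishes. The submatrix of all legs at $z$ has rank at most $r$, and $G_{O_zO_z}$ is invertible. By Lemma 8.1(3), for all legs $A^*,B^*$ on opposite sides of $z$,
$$G[A^*,B^*]=G_{A^*O_z}\,G_{O_zO_z}^{-1}\,G_{O_zB^*}.$$
So the Schur complement that eliminates $O_z$ is block diagonal with respect to the two sides. The entries of (6) away from $z$ are given by the same formulas applied to this Schur complement. Hence the entry is zero.

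Finally, suppose that the series of an entry contains a pattern whose left and right terminals are at distance at least three. Let $W$ be a smallest one. It cannot have two internally disjoint left–right paths, since each would miss an interior fact of the other. By Menger's theorem, a non-terminal vertex separates the two sides. So the entry vanishes on the instance underlying $W$.

On the other hand, any other pattern contributing the monomial $w^W$ is smaller than $W$, and also has distance at least three. By Observation 5.2 and the choice of $W$, this monomial has a nonzero coefficient, a contradiction.

Thus every pattern in the series has a left–right path with at most three vertices. By thinness, this path is a vertex cover. ∎

**Proposition 8.3.** *Fix two leg shapes. Given their placement, and weights that are homogeneous linear forms in a fixed number of indeterminates, the rational function $G[A,B]$ of the original instance is computable in polynomial time.*

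*Proof.* Attach the copies of $E$, and let $\Phi$ be an entry of (6). Order the facts over $V$. The facts of a monomial of $\Phi$ have a greedy maximal matching $M$, and $|M|\le3$ by Lemma 8.2.

Let $Y_M$ be the set of facts that meet an earlier fact of $M$. A monomial has greedy matching $M$ exactly when it uses all of $M$ and otherwise only facts of $Y_M$. Hence
$$\Phi(w)=\sum_{\substack{M\text{ matching}\\|M|\le3}}\ \sum_{M'\subseteq M}(-1)^{|M\setminus M'|}\,\Phi\big(w|_{M'\cup Y_M}\big),$$
where restriction sets the other weights to zero.

Each set $M'\cup Y_M$ has a vertex cover of size at most six. With the copies of $E$ and any splitting of a fixed probe, it is therefore $\ell$-shallow for a fixed $\ell$. On these instances, tameness, (M1) and interpolation give the entries of $G$, and hence those of (6). Summing gives (6) on the whole instance.

Invert the first matrix of (6) to obtain $G_{OO}$, and recover $G[A,B]$ from the other three. Finally, reduce to lowest terms and set $e=0$, which is legitimate because $Z$ has constant term $1$.

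We have used a constant number of rounds of sums, matrix products and inversions. Each involves polynomially many rational functions in a fixed number of variables, with polynomial degree and bit size. The running time is thus polynomial. ∎

### Recovering the probability

*Proof of Theorem 4.2.* Hardness is Theorem 5.3, so let $Q$ be safe. By scaling the probabilities and interpolating, we may assume that they are less than $1$.

Let $I$ be the set of facts added so far, and let $f=S(x,y)$ be the next fact. With weight $s$ on $f$, write $Z=Z_0+sZ_1$. At nonnegative weights we have $Z_0\geq1$. It suffices to compute $Z_1/Z_0$.

Suppose that $S$ is not cyclic. By (2), the series $\partial_s\log Z$ only involves facts touching $x$ or $y$. These facts form a shallow instance, on which we compute the ratio by (M1).

Suppose that $S$ is cyclic, and use legs without new vertices. Let $W$ be a smallest pattern containing an $S$-fact such that $\Omega\cup W$ is in the support. One exists, since we can restore the deleted junction. By (5) and Observation 5.2, the function $G[A,B]$ on the instance $H$ underlying $W$ depends on the weight of an $S$-fact.

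Glue $H$ to $I$ by identifying this fact with $f$. Give $f$ the weight $s$, give the other facts of $H$ indeterminate weights $\eta$, and multiply the weights of $I$ by an indeterminate $t$. If a fact occurs in both $H$ and $I$, add its two weights. Proposition 8.3 computes
$$\varphi(s)=G[A,B]=\frac{P_0+sP_1}{Z_0+sZ_1},$$
where $P_i$ and $Z_i$ are now polynomials in $t$ and $\eta$. At $t=0$ this is the function of $H$, so $\varphi$ is not constant in $s$. Therefore
$$\frac{Z_1}{Z_0}=-\frac{\varphi''(0)}{2\varphi'(0)}.$$
Reducing to lowest terms and setting $\eta=0$ and $t=1$ gives the required ratio. ∎

## 9. Generalizations and Limits of the Dichotomy

### Boolean combinations

*Proof of Theorem 4.4.* The product of the functions $\chi$ of two componentwise queries is the function $\chi$ of their disjunction. We can thus write the indicator of $Q$ as $\sum_ic_i\chi_i$, with all $c_i\ne0$, where the $\chi_i$ belong to distinct tame componentwise queries $Q_i$. If all $Q_i$ are safe, then $\mathrm{PQE}(Q)$ is in FP.

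Distinct multiplicative functions are linearly independent, by the Dedekind–Artin lemma. So there are fixed instances $K_j$ such that the matrix $(\chi_i(K_j))$ is invertible. Add $K_j$ disjointly to a TID $I$, with probability $1$ on its facts. Then
$$\Pr_{I\sqcup K_j}(Q)=\sum_ic_i\,\chi_i(K_j)\big(1-\Pr_I(Q_i)\big).$$
Solving this system reduces every $\mathrm{PQE}(Q_i)$ to $\mathrm{PQE}(Q)$. Hence one unsafe $Q_i$ makes $\mathrm{PQE}(Q)$ #P-hard. ∎

Every constant-free UCQ is a Boolean combination of connected conjunctive queries. Theorem 4.4 thus contains the dichotomy statement of [DS12] for such queries in arity two.

### Homomorphism-closed queries

The next result explains why determinants do not appear in [AC22]. Together with Theorem 5.3, it recovers their hardness theorem in the componentwise case.

**Proposition 9.1.** *A safe componentwise query that is closed under homomorphisms is bounded.*

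*Proof.* Let $M$ be a minimal model, and let $f\in M$ have ends $x,y$. Glue five copies of $M-f$ along $x,y$, keeping the facts between $x$ and $y$ only once. Call the result $K$, and let $K_0$ consist of its facts touching $x$ or $y$.

As $K$ maps to $M-f$, all its subinstances violate $Q$. By (1), $\chi(K+f)$ is then the sum of $a(F)$ over the connected splittings $F$ of subinstances of $K+f$ that contain $f$. The same holds for $K_0$. Modulo $5$, only the terms invariant under rotation of the copies remain.

Suppose that an invariant $F$ in the support uses a fact outside $K_0+f$. It then has five disjoint facts at the same distance from $\mathrm{dom}(f)$. By Lemma 6.2, a shortest $N_1$–$N_2$ path meets all five, at vertices that have at most two different distances from $\mathrm{dom}(f)$. But such a path has at most two vertices at each distance, a contradiction.

So $\chi(K_0+f)\equiv\chi(K+f)=0\pmod 5$, and $K_0+f$ is a model. Its image in $M$ is also a model, so every fact of $M$ meets $f$. All minimal models are thus $4$-shallow, and Lemma 3.1 concludes. ∎

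### General monotone queries

We finally adapt Ladner's delayed diagonalization [Lad75], as was done for subgraph problems in [CTW08].

*Proof of Theorem 4.5.* For a set $\Lambda$ of integers at least $2$, define $Q_\Lambda$ by its non-models. These are the acyclic digraphs of out-degree at most one, and the directed cycles whose length is in $\Lambda$. They are closed under subinstances, so $Q_\Lambda$ is monotone.

Its polynomial $Z$ is the determinant of Example 1.1 with all $q_{xy}=1$, plus the total weight of the cycles with length in $\Lambda$. For finite $\Lambda$, this is in FP. For cofinite $\Lambda$, interpolation counts Hamiltonian cycles, so the problem is #P-hard. On inputs with $n$ vertices, only the lengths up to $n$ matter.

We run a process in stages. After each computation step, it fixes the next membership bit of $\Lambda$: the bit is $1$ during odd stages and $0$ during even stages. It waits whenever it needs a bit that is not yet fixed.

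- Stage $2i-1$ searches for an input on which the $i$-th polynomial-time machine fails to compute $\mathrm{PQE}(Q_\Lambda)$.
- Stage $2i$ searches for a graph on which the $i$-th polynomial-time oracle machine, with oracle $\mathrm{PQE}(Q_\Lambda)$, fails to count perfect matchings.

If a stage never ends, then $\Lambda$ is cofinite or finite respectively, and in both cases #P ⊆ FP. So all stages end, and $\mathrm{PQE}(Q_\Lambda)$ is intermediate. The $n$-th bit is found by simulating $O(n)$ steps, so $Q_\Lambda$ is decidable in polynomial time. ∎

## 10. Conclusions

We have shown a dichotomy on probabilistic graphs for Boolean combinations of tame componentwise queries. Unlike in the homomorphism-closed case, its tractable side contains unbounded queries, and one algorithm handles all safe queries. Unless #P ⊆ FP, there is no such dichotomy for all monotone queries.

Three questions remain. The first is whether safety is decidable for componentwise MSO queries. The second is whether the dichotomy holds in higher arity, where Section 6 would need a new description of the support. The third is whether hardness persists when all probabilities are $1/2$, as it does in [Ama23], since our reduction interpolates over many probability values.
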